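\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Gearhart--Koshy Acceleration Against the Best Order of Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a single algorithm approximate the nearest point in an intersection of $n$ affine subspaces as quickly as the projection method best suited to the instance at hand? For $n=2$, a Gearhart--Koshy search based on $2k$ projections matches every method built from $k$ projections and affine combinations. We show that this fails exponentially for every $n\geq3$. For each randomised algorithm which accesses the subspaces only through $N$ projections, there is an instance, of dimension polynomial in $N$, on which its expected error is at least $99\%$ of the initial error, although $O(\log N)$ projections and one Gearhart--Koshy iteration give the exact solution. We also determine what can be achieved against relaxed projections without line search. For fixed $n\geq3$ and $C\log N\leq k\leq N$, the least relative error that can be guaranteed in excess of that of the best $k$ such projections is of order $k/N$. A Gearhart--Koshy search over symmetric sweeps attains this order.
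\end{abstract}

\noindent\textbf{Keywords:} cyclic projections; acceleration schemes; instance optimality; oracle complexity

\section{Introduction}
Let $M_1,\dots,M_n$ be closed affine subspaces of a real Hilbert space $\Hilbert$ whose intersection $M$ is nonempty, and let $x_0\in\Hilbert$. We call these data an \emph{instance} and write
\begin{equation*}
 x^*:=P_M(x_0),\qquad \Delta:=\|x_0-x^*\|,
\end{equation*}
where $P_A$ denotes the nearest point projector onto $A$. The task is to approximate $x^*$ when the subspaces are available only through $P_{M_1},\dots,P_{M_n}$.

By Halperin's theorem \cite{H}, the iterates of the sweep $Q:=P_{M_n}\cdots P_{M_1}$ converge to $x^*$. A \emph{Gearhart--Koshy iteration} \cite{GK} replaces $x$ by the point of $\aff\{x,Q(x)\}$ nearest to $x^*$. Tam \cite{T} showed that this point can be found from the lengths of the steps within the sweep, without knowing any point of $M$. Bauschke, Deutsch, Hundal and Park \cite{BDHP} proved that the line search speeds up the method when $n=2$, but that it can slow it down when $n\geq3$. A guarantee is recovered by passing to the symmetric sweep $S:=P_{M_1}\cdots P_{M_{n-1}}P_{M_n}P_{M_{n-1}}\cdots P_{M_1}$.

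\begin{theorem}[\cite{BDHP,T}]\label{th:known}
Let $z_0:=S(x_0)$, and let $z_{k+1}$ be the point of $\aff\{z_k,S(z_k)\}$ nearest to $x^*$. Then $\|z_k-x^*\|\leq\|S^{k+1}(x_0)-x^*\|$ for all $k$.
\end{theorem}

This comparison holds on every instance, but only against one order of the projections. The same is true of Rieger's extension of the line search to the affine hull of all iterates \cite{R23}, which is optimal in the Krylov space of the chosen sweep \cite{HR}. Since the order can have a large effect, it is also chosen greedily \cite{BK}, reshuffled \cite{WSHX}, or learned from earlier step lengths \cite{R20}. This leads to the question studied here. \emph{Is there an algorithm which is, on every instance, about as fast as the best order for that instance?}

The answer depends on $n$ and on what the competing method may do. Suppose that the competitor uses $k$ projections, chosen with full knowledge of the instance, and that the algorithm uses $N$.
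\begin{enumerate}[(i)]
\item \emph{Competitors with line search.} For $n=2$, a budget of $N=2k$ suffices to match any competitor built from projections and affine combinations. For $n\geq3$, a budget exponential in $k$ suffices (Proposition~\ref{prop:all}). Our first main result is that, for fixed $n\geq3$, an exponential budget is necessary. This is so even for randomised algorithms, even against a competitor which performs a single line search, and even if the algorithm only has to remove more than $1\%$ of the error (Theorem~\ref{th:lower}(a)).
\item \emph{Competitors using relaxed projections.} A Gearhart--Koshy search over symmetric sweeps comes within $4n^{3/2}k\Delta/N$ of every such competitor (Theorem~\ref{th:upper}). Our second main result is that no algorithm improves on the order $k\Delta/N$ when $n\geq3$ and $C\log N\leq k\leq N$ (Theorem~\ref{th:lower}(b)).
\item \emph{Competitors using plain projections.} Here $k$ can be replaced by $\sqrt k$ in the upper bound. Thus, at any fixed relative accuracy, one method is quadratically faster than all orders. The factor $1/N$ cannot be improved beyond $N^{-1-C/\log n}$ for $n\geq3$, even if some order terminates after $O(\log N)$ steps (Theorem~\ref{th:lower}(c)).
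\end{enumerate}

Existing lower bounds for matrix--vector and proximal oracles \cite{N,WS,BHSW} describe the worst case over a class of problems, typically those with a given condition number. To our knowledge, they have no counterpart for comparisons with the best order on the same instance. An exponentially growing search space like the one in (i) is familiar from Krylov methods with several preconditioners, where it is truncated in practice \cite{GRS}.

The idea behind the lower bounds is that an easy part of the error can be used to cancel a hard part. In our instances, one particular order carries the easy part through a chain of random rotations and delivers it in exactly the direction required. We show that the existence of this order cannot be detected with $N$ projections.

Section~\ref{s:prelim} fixes the model and collects standard facts. Section~\ref{s:upper} contains the upper bounds. Section~\ref{s:random} proves two lemmas on random rotations, and Section~\ref{s:lower} uses them to prove the lower bounds.

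\section{Preliminaries}\label{s:prelim}
The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $M_i'$ for the linear subspace parallel to $M_i$, and $P_i:=P_{M_i'}$. Thus $P_{M_i}(x)-x^*=P_i(x-x^*)$.

\begin{definition}
An \emph{$N$-call algorithm} is given $n$, $\Hilbert$ and $x_0$. It evaluates the projectors $P_{M_i}$ at most $N$ times in total and returns a point $\hat x$. The indices, the points of evaluation and the output may be arbitrary Borel functions of earlier answers and a random seed.
\end{definition}

\begin{definition}
A \emph{schedule} is a sequence of the form
\begin{equation*}
 y_0=x_0,\qquad y_j=y_{j-1}+\lambda_j\bigl(P_{M_{i_j}}(y_{j-1})-y_{j-1}\bigr),\qquad \lambda_j\in[0,2],
\end{equation*}
with arbitrary indices $i_j$. It is \emph{plain} if $\lambda_j=1$ for all $j$.
\end{definition}

The following observation underlies \cite{T,R23}.

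\begin{proposition}[Gearhart--Koshy search]\label{prop:search}
Suppose that projectors have been evaluated at $v_1,\dots,v_N$ with results $v_1^+,\dots,v_N^+$, where $v_j\in\aff\{x_0,v_1^+,\dots,v_{j-1}^+\}$. For any given affine subspace $A\subseteq\aff\{x_0,v_1^+,\dots,v_N^+\}$, the point $P_A(x^*)$ can be computed without further evaluations.
\end{proposition}
\begin{proof}
Put $g_j:=v_j-v_j^+$. By induction, $A\subseteq x_0+\spn\{g_1,\dots,g_N\}$. Hence the normal equations for $P_A(x^*)$ involve $x^*$ only through the numbers $\langle g_j,x^*\rangle=\langle g_j,v_j^+\rangle$.
\end{proof}

Next, let $Y,Z$ be subspaces of a Euclidean space with $Y\cap Z=\{0\}$. Diagonalising $P_YP_Z$ on $Y$ gives an orthonormal basis $(u_j)$ of $Y$ and \emph{principal angles} $0<\varphi_1\leq\varphi_2\leq\dots\leq\pi/2$ with $P_YP_Zu_j=\cos^2\varphi_j\,u_j$. The vectors $u_j':=(u_j-P_Zu_j)/\sin\varphi_j$ are orthonormal and satisfy
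\begin{equation}\label{eq:principal}
 u_j'\in Z^\perp,\qquad P_Yu_j'=\sin\varphi_j\,u_j .
\end{equation}
If $\varphi_j<\pi/2$, the plane $\spn\{u_j,u_j'\}$ is invariant under $P_Y$ and $P_Z$. It meets $Y$ and $Z$ in two lines at angle $\varphi_j$.

Finally, we need three facts from probability. Distances between laws are in total variation, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{proposition}\label{prop:prob}
\begin{enumerate}[(a)]
\item For $1\leq t\leq D-4$, the law of the first $t$ coordinates of a uniform point on the sphere of radius $\sqrt D$ in $\R^D$ is within $2(t+3)/(D-t-3)$ of $\mathcal N(0,I)$.
\item The law $\mathcal N(b,\Sigma)$ is within $C(\|b\|+\|\Sigma-I\|_F)$ of $\mathcal N(0,I)$.
\item The eigenangles in $(0,\pi)$ of a Haar distributed element of $SO(2m+1)$ have intensity $\frac2\pi\sum_{j=0}^{m-1}\sin^2\bigl((j+\frac12)\varphi\bigr)$.
\end{enumerate}
\end{proposition}
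\begin{proof}
See \cite{DF} for (a) and \cite[Chapter~3]{M} for (c). Part (b) follows from Pinsker's inequality when $\|\Sigma-I\|_F\leq1/2$, and is trivial otherwise.
\end{proof}

\section{Gearhart--Koshy Acceleration Against Arbitrary Orders}\label{s:upper}
We begin with exhaustive search. Define
\begin{equation*}
 E_k:=\aff\bigl\{P_{M_{i_j}}\cdots P_{M_{i_1}}(x_0):0\leq j\leq k,\ i_1,\dots,i_j\in\{1,\dots,n\}\bigr\}.
\end{equation*}

\begin{proposition}\label{prop:all}
Every point obtained from $x_0$ by $k$ projections and any number of affine combinations lies in $E_k$. The point of $E_k$ nearest to $x^*$ can be computed with $2k$ projections if $n=2$, and with at most $3(n-1)^k$ projections if $n\geq3$.
\end{proposition}
\begin{proof}
The projectors are affine maps, so $P_{M_i}(E_j)\subseteq E_{j+1}$. This gives the first claim. By idempotence, $E_k$ is generated by the words in which consecutive indices differ. There are $n\sum_{j<k}(n-1)^j$ nonempty words of this kind, and each costs one new projection. Now apply Proposition~\ref{prop:search}.
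\end{proof}

The next algorithm searches only the much smaller space generated by $S$. Its output can also be computed incrementally, as in \cite{R23,HR}.

\begin{algorithm}[ht]
\caption{Gearhart--Koshy search over symmetric sweeps.}\label{a:gk}
\textbf{Input.} A point $x_0\in\Hilbert$ and a budget of $N\geq1$ projections.\\
1.~Set $r:=\lfloor N/(2n-1)\rfloor$ and compute $S(x_0),\dots,S^r(x_0)$.\\
2.~Return the point $\hat x$ of $\aff\{x_0,S(x_0),\dots,S^r(x_0)\}$ nearest to $x^*$.
\end{algorithm}

Its analysis combines two known ingredients. Vectors in $\sum_i(M_i')^\perp$ are removed at a polynomial rate (compare \cite{BK}), and a classical Chebyshev-type polynomial accelerates such rates (see \cite{N}).

\begin{theorem}[Comparison with every schedule]\label{th:upper}
On every instance, for every schedule and every $k$, the output of Algorithm~\ref{a:gk} satisfies
\begin{equation}\label{eq:upper}
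 \|\hat x-x^*\|\leq\|y_k-x^*\|+\frac{2n^{3/2}}{N}\sum_{j=1}^k\|y_j-y_{j-1}\|.
\end{equation}
The sum is at most $2k\Delta$. For a plain schedule it is at most $\sqrt k\,\Delta$.
\end{theorem}
\begin{proof}
Let $Q_0':=I$, $Q_i':=P_i\cdots P_1$ and $A:=I-(Q_n')^*Q_n'$. Then $0\leq A\leq I$ and $S(x)-x^*=(I-A)(x-x^*)$. By Pythagoras' theorem and the Cauchy--Schwarz inequality,
\begin{equation*}
 \|A^{1/2}v\|^2=\sum_{l=1}^n\|Q_{l-1}'v-Q_l'v\|^2\geq\frac1n\|v-Q_i'v\|^2\qquad\forall v\in\Hilbert,\ \forall i.
\end{equation*}
If $g\in(M_i')^\perp$, then $\langle g,v\rangle=\langle g,v-Q_i'v\rangle$, and so
\begin{equation}\label{eq:dual}
 |\langle g,v\rangle|\leq\sqrt n\,\|g\|\,\|A^{1/2}v\|.
\end{equation}
The identity $\psi(\sin^2\varphi)=\sin((2r+1)\varphi)/((2r+1)\sin\varphi)$ defines a polynomial $\psi$ of degree $r$ with $\psi(0)=1$. On $[0,1]$ it satisfies $|\psi(\lambda)|\leq1$ and $\sqrt\lambda\,|\psi(\lambda)|\leq1/(2r+1)$. Applying \eqref{eq:dual} to $\psi(A)v$ for unit vectors $v$ gives $\|\psi(A)g\|\leq\sqrt n\,\|g\|/(2r+1)$.

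Since $\psi(0)=1$, the point $x^*+\psi(A)(x_0-x^*)$ belongs to the affine hull in Step~2. Moreover,
\begin{equation*}
 x_0-x^*=(y_k-x^*)+\sum_{j=1}^k(y_{j-1}-y_j),\qquad y_{j-1}-y_j\in(M_{i_j}')^\perp .
\end{equation*}
Applying $\psi(A)$ and using $2r+1\geq N/(2n)$ proves \eqref{eq:upper}. Errors do not increase along a schedule, so each step has length at most $2\Delta$. For a plain schedule, the squared lengths sum to at most $\Delta^2$.
\end{proof}

\begin{corollary}\label{cor:rates}
Suppose some plain schedule satisfies $\|y_k-x^*\|\leq B(k+1)^{-\alpha}$ for all $k\geq0$, where $\alpha>0$ and $\alpha\neq1/2$. Then Algorithm~\ref{a:gk} has error at most $C_{n,\alpha}BN^{-\min\{2\alpha,1\}}$.
\end{corollary}
\begin{proof}
The steps with $2^l\leq j<2^{l+1}$ have total length at most $2^{l/2}B2^{-l\alpha}$. Apply \eqref{eq:upper} with $k+1$ a power of two in $[N^2,2N^2)$.
\end{proof}

\section{Two Lemmas on Random Rotations}\label{s:random}
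In this section, a \emph{query} to an orthogonal matrix is a product of that matrix, or of its transpose, with an adaptively chosen vector.

The first lemma says that the axis of a random rotation is hard to find. Its proof follows the strategy of \cite{BHSW}, in which each query leaves a smaller problem of the same kind. The reduction by a reflection is the one used for virtual isometries \cite{BNN}.

Let $\mathcal O_f:=\{V\in O(f):\det V=(-1)^{f+1}\}$ carry normalised Haar measure. For odd $f$ this is $SO(f)$. Every $V\in\mathcal O_f$ has a fixed unit vector $a$, since $\det(I-V)=-\det(I-V)$. Almost surely $a$ is unique up to sign, and we call it the \emph{axis}.

\begin{lemma}[Hidden axis]\label{l:axis}
Let $0\leq t\leq f-2$. If a randomised procedure makes at most $t$ queries to a Haar distributed $V\in\mathcal O_f$ and returns a unit vector $v$, then
\begin{equation*}
 \E\langle v,a\rangle^2\leq\sum_{j=0}^t\frac1{f-j}\leq\frac{t+1}{f-t}.
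\end{equation*}
\end{lemma}
\begin{proof}
Fix the seed and use induction on $t$. The axis spans a uniformly distributed line, which settles the case $t=0$.

Let $t\geq1$. Since $V$ and $V^T$ have the same law and axis, we may assume that the first query returns $g=Ve$ for a unit vector $e$. Almost surely $g\neq e$. Let $H$ be the reflection in $(e-g)^\perp$. Then $HV$ fixes $e$. Conditionally on $g$, its restriction $V'$ to $e^\perp$ is Haar distributed in $\mathcal O_{f-1}$. Each later query to $V$ can be answered by one query to $V'$.

We have $\langle e-g,a\rangle=\langle e,a-V^Ta\rangle=0$, so $HVa=a$. Hence $P_{e^\perp}a$ is a multiple of the axis $a'$ of $V'$, with coefficient of modulus at most one. Choose a unit vector $v'\perp e$ with $v\in\spn\{e,v'\}$. Then $\langle v,a\rangle^2\leq\langle e,a\rangle^2+\langle v',a'\rangle^2$. The first term has mean $1/f$, and the induction hypothesis applies to the second.
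\end{proof}

The second lemma hides a prescribed relation in a product of rotations. Let $d=2^q$ and identify $\R^d$ with $(\R^2)^{\otimes q}$. Let $\sigma_1,\dots,\sigma_{2q}$ be the matrices which act on one factor as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and as the identity on the others. Put
\begin{equation*}
 \mathcal P:=\bigl\{\sigma_{2q}^{b_{2q}}\cdots\sigma_1^{b_1}:b\in\{0,1\}^{2q}\bigr\}.
\end{equation*}
These are the real Pauli matrices. Checking one factor at a time gives
\begin{equation}\label{eq:twirl}
 \frac1{|\mathcal P|}\sum_{\sigma\in\mathcal P}\sigma A\sigma^T=\frac{\tr A}{d}\,I\qqu\forall A\in\R^{d\times d}.
\end{equation}
For $G\in\mathcal P^5$ and $U\in O(d)^6$, define
\begin{equation*}
 W(G,U):=U_6G_5U_5G_4U_4G_3U_3G_2U_2G_1U_1 .
\end{equation*}
This product resembles a key-alternating cipher. The comparison of transcripts below is modelled on the H-coefficient technique used for such ciphers \cite{CS}.

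\begin{lemma}[Hidden route]\label{l:route}
There is an absolute constant $C_0$ with the following property. Let $v_0$ and $\zeta(G)$, $G\in\mathcal P^5$, be unit vectors in $\R^d$. Suppose a randomised procedure makes at most $t\geq1$ queries to each $U_j$ and returns a number in $[0,1]$. Let $\chi(U)$ be the mean of this number over the seed, and let $\mu$ be Haar measure on $O(d)^6$. Then there exist $G$ and $U$ such that
\begin{equation*}
 W(G,U)v_0=\zeta(G)\quad\text{and}\quad\chi(U)\geq\bigl(1-C_0t^2d^{-1/4}\bigr)\int\chi\,d\mu .
\end{equation*}
\end{lemma}
\begin{proof}
By enlarging $C_0$, we may assume that $d$ is large and $t^2\leq d^{1/4}$. Let $\nu$ be the uniform measure on the unit sphere of $\R^d$.

\emph{Step 1: measures under which the relation holds.} Fix $G$ and put
\begin{equation*}
 F:=U_3G_2U_2G_1U_1v_0,\qquad B:=(U_6G_5U_5G_4U_4G_3)^T\zeta(G).
\end{equation*}
The required relation is $F=B$. Under $\mu$, the vectors $F$ and $B$ are independent with law $\nu$. Partition the sphere into finitely many Borel cells $D$ of positive measure and diameter at most $\varepsilon$. Let $\mu_{G,\varepsilon}$ be the probability measure whose density with respect to $\mu$ is
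\begin{equation}\label{eq:density}
 \sum_D\frac{\mathbf 1_D(F)\mathbf 1_D(B)}{\nu(D)}.
\end{equation}
Let $\mu_G$ be a weak limit point of these measures as $\varepsilon\to0$. Then $F=B$ holds $\mu_G$-almost surely. Note that $\mu_G$ does not depend on the procedure or its seed.

\emph{Step 2: transcripts.} Fix the seed. By subtracting known components and adding queries, we may assume that all queries are unit vectors and that each $U_j$ becomes known exactly on a $t$-dimensional subspace $I_j$. Put $O_j:=U_jI_j$, and let $\tau$ be the list of queries and answers.

Under $\mu$ and conditionally on $\tau$, the restrictions $U_j\colon I_j^\perp\to O_j^\perp$ are independent, uniformly distributed isometries. This follows from the invariance of Haar measure by induction on the queries.

Set $\gamma:=d^{-3/8}$. Call $G$ \emph{good} for $\tau$ if $\|P_{I_{j+1}}G_jP_{O_j}\|_F\leq\gamma$ for $j=1,\dots,5$. By \eqref{eq:twirl}, each of these norms has mean square $t^2/d$ over $G$. Hence, for every $\tau$, the proportion of $G$ which are not good is at most $5t^2d^{-1/4}$.

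\emph{Step 3: for good $G$, the conditional laws of $F$ and $B$ are within $Cd^{-1/4}$ of $\nu$.} Condition on $\tau$. Put $v_1:=v_0$, $v_{j+1}:=G_jU_jv_j$ and $\xi_j:=P_{I_j}v_j$. Then
\begin{equation}\label{eq:kernel}
 U_jv_j=U_j\xi_j+\sqrt{1-\|\xi_j\|^2}\,\omega_j,
\end{equation}
where $\omega_j$ is uniform on the unit sphere of $O_j^\perp$ and independent of $v_j$. Therefore
\begin{equation}\label{eq:xi}
 \xi_{j+1}=P_{I_{j+1}}G_jU_j\xi_j+\sqrt{1-\|\xi_j\|^2}\,P_{I_{j+1}}G_j\omega_j ,
\end{equation}
and the first term has norm at most $\gamma\|\xi_j\|$. Taking $j=1$ gives
\begin{equation*}
 \E\|\xi_2\|^2\leq2\gamma^2+\frac{2t}{d-t}\leq C\gamma^2 .
\end{equation*}

Now take $j=2$, and let $A\colon O_2^\perp\to I_3$ be the restriction of $P_{I_3}G_2$. Goodness gives $\|AA^T-I\|\leq\gamma^2$. The vector $A\omega_2$ depends on only $t$ orthonormal coordinates of $\omega_2$. By \eqref{eq:xi} and Proposition~\ref{prop:prob}(a), the law of $\sqrt d\,\xi_3$ given $\xi_2$ is therefore within $Ct/d$ of a Gaussian law $\mathcal N(b,\Sigma)$ on $I_3$, where
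\begin{equation*}
 \|b\|\leq\sqrt d\,\gamma\|\xi_2\|,\qquad \Sigma=(1-\|\xi_2\|^2)\frac{d}{d-t}AA^T .
\end{equation*}
Here $\E\|b\|\leq Cd^{-1/4}$ and $\E\|\Sigma-I\|_F\leq C\sqrt t\,\gamma^2\leq Cd^{-1/4}$. By Proposition~\ref{prop:prob}(a) and (b), the law of $\xi_3$ is within $Cd^{-1/4}$ of the image of $\nu$ under $P_{I_3}$.

Formula \eqref{eq:kernel} with $j=3$ is a Markov kernel taking $\xi_3$ to $F$, and it takes this image measure to $\nu$. This proves the claim for $F$. The same argument applied to $U_6^T,U_5^T,U_4^T$, with the roles of $I_j$ and $O_j$ exchanged, proves it for $B$. Indeed, the starting vector was only required to have norm one.

\emph{Step 4: conclusion.} Given $\tau$, the vectors $F$ and $B$ are independent. Write their conditional probabilities of lying in $D$ as $\alpha_D\nu(D)$ and $\beta_D\nu(D)$. If $G$ is good, the conditional mean of \eqref{eq:density} is
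\begin{equation*}
 \sum_D\alpha_D\beta_D\nu(D)\geq\sum_D\bigl(\min\{\alpha_D,1\}+\min\{\beta_D,1\}-1\bigr)\nu(D)\geq1-Cd^{-1/4}.
\end{equation*}

Let $\mathcal K$ be a compact set of possible transcripts of the procedure, for all of which $G$ is good. The event $\{\tau\in\mathcal K\}$ consists of those $U$ which agree with some member of $\mathcal K$, and so it is closed. The portmanteau theorem gives
\begin{equation*}
 \mu_G(\tau\in\mathcal K)\geq(1-Cd^{-1/4})\,\mu(\tau\in\mathcal K).
\end{equation*}
By inner regularity, this extends to all Borel sets of transcripts for which $G$ is good. The output is a nonnegative function of $\tau$. Averaging over $G$ with the help of Step~2, and then over the seed, we obtain
\begin{equation*}
 \frac1{|\mathcal P|^5}\sum_G\int\chi\,d\mu_G\geq(1-Cd^{-1/4})(1-5t^2d^{-1/4})\int\chi\,d\mu .
\end{equation*}
Since $F=B$ holds $\mu_G$-almost surely, a pair $(G,U)$ with the stated properties exists.
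\end{proof}

\section{Lower Bounds for Three or More Affine Subspaces}\label{s:lower}
Our instances consist of a \emph{core}, which contains the hard part of the error, and a \emph{chain}, which leads to the core.

To define the core, let $f\geq3$ be odd, $d\geq f+2$ and $0<\theta\leq f^{-1/2}$. Fix unit vectors $e\in\R^f$ and $e'\in\R^{d-f}$. For $V\in SO(f)$ with axis $a\not\perp e$, put $X:=\R^f\times\R^f\times\R^{d-f}$ and
\begin{equation*}
 Y:=\{(v,Vv,0):v\in\R^f\},\quad Z:=\{(v,v,\theta\langle v,e\rangle e'):v\in\R^f\},\quad h:=\frac{(a,a,0)}{\langle a,e\rangle}.
\end{equation*}
Then $Y\cap Z=\{0\}$, $\dim Z^\perp=d$ and $Y^\perp\cap Z^\perp\neq\{0\}$, where complements are taken in $X$. Moreover,
\begin{equation}\label{eq:h}
 h\in Y,\qquad h+(0,0,\theta e')\in Z .
\end{equation}
In the notation of \eqref{eq:principal}, this implies
\begin{equation}\label{eq:energy}
 \sum_j\langle h,u_j\rangle^2\sin^2\varphi_j=\|h-P_Zh\|^2\leq\theta^2 .
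\end{equation}

\begin{lemma}\label{l:core}
There is an absolute constant $K\geq1$ and, for each odd $f\geq3$, a set $\mathcal G\subseteq SO(f)$ of Haar measure at least $1/2$ such that, for all $V\in\mathcal G$ and all $d,\theta$ as above,
\begin{equation*}
 \frac{\sqrt f}{K}\leq\|h\|\leq K\sqrt f,\qquad\sin\varphi_1\geq\frac{\theta}{K\sqrt f},\qquad\sin\varphi_2\geq\frac1{Kf}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $T$ be the Moore--Penrose inverse of $I-V$, and write $f=2m+1$. By Proposition~\ref{prop:prob}(c) and Fej\'er's integral,
\begin{equation*}
 \E\|T\|_F^2=\frac1\pi\sum_{j=0}^{m-1}\int_0^\pi\frac{\sin^2((j+\frac12)\varphi)}{\sin^2(\varphi/2)}\,d\varphi=\sum_{j=0}^{m-1}(2j+1)=m^2 .
\end{equation*}
Invariance under conjugation gives $\E\|T^Te\|^2=m^2/f$, and shows that the axis is uniformly distributed. Hence, for a large absolute constant $K_0\geq1$, the event
\begin{equation*}
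 \mathcal G:=\bigl\{K_0^{-1}\leq\sqrt f\,|\langle a,e\rangle|\leq K_0,\ \ \|T\|\leq K_0f,\ \ \|T^Te\|\leq K_0\sqrt f\bigr\}
\end{equation*}
has probability at least $1/2$. The bounds on $\|h\|$ follow.

Let $(v,Vv,0)\in Y$ have distance $\rho$ from $Z$, and put $g:=v-Vv$. Comparing components with those of the nearest point of $Z$ gives $\|g\|\leq2\rho$ and $|\langle v,e\rangle|\leq2\rho/\theta$. Write $v=\beta a+Tg$. On $\mathcal G$ we have
\begin{equation*}
 \|Tg\|\leq2K_0f\rho,\qquad|\beta\langle a,e\rangle|\leq2\rho/\theta+2K_0\sqrt f\,\rho\leq4K_0\rho/\theta .
\end{equation*}
Since $f\leq\sqrt f/\theta$, it follows that $\|v\|\leq C\sqrt f\rho/\theta$, which bounds $\varphi_1$. On the hyperplane $\beta=0$ we have $\|v\|\leq Cf\rho$, which bounds $\varphi_2$ by the Courant--Fischer theorem.
\end{proof}

From now on, fix $n\geq3$ and $N\geq2$, and put $\delta:=1/400$. Let $f$ be the least odd integer with $f\geq3000KN$. Let $d=2^q$ be the least power of two with $d\geq f+2$ and $C_0(2N)^2d^{-1/4}\leq\delta$. Thus $q\leq C\log N$.

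The chain consists of $L$ \emph{stages}. Stage $j$ carries a label $A_{j,i}\in O(d)$ for each $i\in\{1,\dots,n-1\}$. The labels encode the factors of $W(G,U)$, read from right to left.
\begin{itemize}
\item A factor $U_l$ is one stage, all of whose labels equal $U_l$.
\item A factor from $\mathcal P$ takes $\lceil2q/b\rceil$ stages, where $b:=\lfloor\log_2(n-1)\rfloor$. Each of them is assigned at most $b$ consecutive matrices $\sigma_l$, and its labels run through all their ordered subproducts.
\item These stages are followed by equally many stages whose labels all equal $I$.
\end{itemize}
The labels depend on $U$ but not on $G$, and $U$ occurs only in stages $j\leq L/2$. Furthermore,
\begin{equation}\label{eq:L}
 L\leq C\Bigl(1+\frac{\log N}{\log n}\Bigr).
\end{equation}
For each $G\in\mathcal P^5$, fix indices $i_1,\dots,i_L$, independent of $U$, such that $A_{L,i_L}\cdots A_{1,i_1}=W(G,U)$. We call $(i_1,n,i_2,n,\dots,i_L,n)$ the \emph{route} of $G$.

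Let $\Hilbert:=(\R^d\otimes\R^2)^{2L}\oplus X$, which has dimension at most $N^C$. Number its summands $0,\dots,2L$ and call them \emph{sites}, so that $X$ is site $2L$. For $s<2L$, write $[v]_s^p$ for the vector $v\otimes p$ placed at site $s$. We use two choices of unit vectors $p_1,\dots,p_n\in\R^2$.
\begin{itemize}
\item In the \emph{parallel} variant, all $p_i$ are equal.
\item In the \emph{crossed} variant, $p_1\perp p_2=\dots=p_{n-1}$ and $p_n=(p_1+p_2)/\sqrt2$.
\end{itemize}
Fix a linear isometry $J\colon\R^d\to Z^\perp$, independent of $V$, and set $[v]_{2L}^{p_n}:=Jv$. With $X_1:=Y$ and $X_i:=Z$ for $i\geq2$, define
\begin{align*}
 M_i'&:=\spn\bigl\{[v]_{2j-2}^{p_i}+[A_{j,i}v]_{2j-1}^{p_i}:v\in\R^d,\ 1\leq j\leq L\bigr\}\oplus X_i\qquad(i<n),\\
 M_n'&:=\spn\bigl\{[v]_{2j-1}^{p_n}+[v]_{2j}^{p_n}:v\in\R^d,\ 1\leq j\leq L\bigr\}\oplus Z .
\end{align*}
These subspaces have trivial intersection. Indeed, the $X$-component of a common vector lies in $Y\cap Z$. Its component at site $0$ vanishes because of $M_n'$, and then $M_1'$ and $M_n'$ alternately force the remaining components to vanish.

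Finally, fix a unit vector $v_0\in\R^d$ and a number $\eta>0$, and put $\kappa:=[v_0]_0^{p_n}$. The instance is
\begin{equation}\label{eq:instance}
 x_0:=0,\qquad x^*:=-(h+\eta\kappa),\qquad M_i:=x^*+M_i' .
\end{equation}
Thus $M=\{x^*\}$, and the initial error is $h+\eta\kappa$.

\begin{lemma}[Following a route]\label{l:transport}
Let $G\in\mathcal P^5$.
\begin{enumerate}[(a)]
\item In the parallel variant, let $T_G$ apply the reflectors $R_i:=2P_i-I$ along the route of $G$. Then $T_G\kappa=JW(G,U)v_0$ and $\|T_Gh-h\|\leq4L\theta$.
\item In the crossed variant, let $T_G$ apply the projectors $P_i$ along the route of $G$. Then $s_G:=P_XT_Gh$ does not depend on $U$. It satisfies $\|s_G\|\leq\|h\|$ and $\|s_G-h\|\leq2L\theta$, and
\begin{equation}\label{eq:crossed}
 P_2P_1T_G(h+\eta\kappa)=P_ZP_Y\bigl(s_G+8^{-L}\eta JW(G,U)v_0\bigr).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
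By \eqref{eq:h}, each $P_i$ moves $h$ by at most $\theta$, and each $R_i$ moves it by at most $2\theta$. All the norm bounds follow by nonexpansiveness. In the parallel variant, $R_i$ maps $[v]_{2j-2}$ to $[A_{j,i}v]_{2j-1}$ for $i<n$, and $R_n$ maps $[v]_{2j-1}$ to $[v]_{2j}$. This proves (a).

For (b), note that each $P_i$ is block tridiagonal with respect to the sites. Expand $T_G$ as a sum over walks of $2L$ steps. Only one such walk leads from site $0$ to site $2L$. Each of its steps contributes a factor $\langle p_i,p_n\rangle/2=2^{-3/2}$, where $i<n$. Hence $P_XT_G\kappa=8^{-L}JW(G,U)v_0$.

A walk from site $2L$ back to itself never goes below site $L$, whereas $U$ occurs only in blocks between sites below $L$. So $s_G$ is independent of $U$. Lastly, $p_1\perp p_2$ implies $P_2P_1=P_ZP_YP_X$, which gives \eqref{eq:crossed}.
\end{proof}

The next proposition shows that we may prescribe where a route ends without helping the algorithm.

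\begin{proposition}\label{prop:hide}
Fix a variant, the numbers $\theta$ and $\eta$, and an $N$-call algorithm. There exists $V\in\mathcal G$ with the following property. For every family of unit vectors $\zeta(G)\in\R^d$, there are $G$ and $U$ such that $W(G,U)v_0=\zeta(G)$ and, on the instance \eqref{eq:instance},
\begin{equation}\label{eq:hard}
 \E\|\hat x-x^*\|\geq(1-\delta)^2\|h\|.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:h}, we have $M_1=-\eta\kappa+M_1'$ and $M_i=(0,0,\theta e')-\eta\kappa+M_i'$ for $i\geq2$. These translations depend on neither $V$ nor $U$. The projector onto the graph of an orthogonal matrix $A$ is
\begin{equation*}
 (v,v')\mapsto\tfrac12(v+A^Tv',\,Av+v').
\end{equation*}
Hence the algorithm can be simulated with at most $2N$ queries to $V$ and to each $U_j$.

Let $V$ and $U$ be independent and Haar distributed, and put $\chi:=\min\{1,\|\hat x-x^*\|/\|h\|\}$. Choose unit vectors $v,v'\in\R^f$ whose spans contain the first and second components of $P_X\hat x$, respectively. The corresponding components of $x^*$ are multiples of $a$ of norm $\|h\|/\sqrt2$. Therefore
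\begin{equation*}
 \chi\geq\chi^2\geq1-\tfrac12\langle v,a\rangle^2-\tfrac12\langle v',a\rangle^2 .
\end{equation*}
Treating $U$ as part of the seed, Lemma~\ref{l:axis} gives $\E(1-\chi)\leq(2N+1)/(f-2N)\leq\delta/2$. As $\mathcal G$ has measure at least $1/2$, some $V\in\mathcal G$ satisfies $\E[\chi\mid V]\geq1-\delta$.

Fix this $V$. Then $x^*$ and $h$ are fixed, so $\chi$ is the output of a procedure which queries only $U$. Lemma~\ref{l:route} and the choice of $d$ complete the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[The cost of not knowing the order]\label{th:lower}
There are absolute constants $c,C>0$ such that the following holds for all $n\geq3$, all $N\geq2$ and every $N$-call algorithm. Each assertion below is satisfied by some instance with $n$ subspaces, $\dim\Hilbert\leq N^C$ and $\Delta>0$.
\begin{enumerate}[(a)]
\item A plain schedule of at most $C\log N$ steps, followed by one Gearhart--Koshy iteration, ends exactly at $x^*$, whereas
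\begin{equation*}
 \E\|\hat x-x^*\|\geq0.99\,\Delta .
\end{equation*}
\item For an integer $k$ prescribed in advance with $C\log N\leq k\leq N$, some schedule satisfies
\begin{equation*}
 \E\|\hat x-x^*\|\geq\|y_k-x^*\|+c\,\frac kN\,\Delta .
\end{equation*}
\item A plain schedule of at most $C\log N$ steps ends exactly at $x^*$, whereas
\begin{equation*}
 \E\|\hat x-x^*\|\geq c\,N^{-1-C/\log n}\,\Delta .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
In each part we first fix the variant, $\theta$ and $\eta$. We then take $V$ from Proposition~\ref{prop:hide}, and only afterwards choose $\zeta$. To \emph{pad} a vector of $Z^\perp$ will mean to increase its norm to a prescribed value by adding an element of $Y^\perp\cap Z^\perp$.

(a): Use the crossed variant with $\eta:=\delta$ and
\begin{equation*}
 \theta:=\frac{8^{-L}\eta}{Kf(Kf+2L)} .
\end{equation*}
For each $G$, put $w_G:=-\sum_{j\geq2}\langle s_G,u_j\rangle u_j'/\sin\varphi_j$. By \eqref{eq:energy}, Lemma~\ref{l:core} and Lemma~\ref{l:transport}(b),
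\begin{equation*}
 \Bigl(\sum_{j\geq2}\langle s_G,u_j\rangle^2\Bigr)^{1/2}\leq(Kf+2L)\theta,\qquad\text{and so}\qquad\|w_G\|\leq8^{-L}\eta .
\end{equation*}
Pad $w_G$ to norm $8^{-L}\eta$, and define $\zeta(G)$ by $8^{-L}\eta J\zeta(G)=w_G$. This is permitted because $s_G$ does not depend on $U$. Let $G$ and $U$ be given by Proposition~\ref{prop:hide}.

Project along the route of $G$, and then onto $M_1$ and $M_2$. This takes $2L+2\leq C\log N$ steps and reaches a point $y$. By \eqref{eq:principal}, the vector $P_Y(s_G+w_G)$ is a multiple of $u_1$. Hence \eqref{eq:crossed} shows that $y-x^*$ is a multiple of $P_Zu_1$. Since $P_3,\dots,P_n$ fix $Z$, we obtain
\begin{equation*}
 Q(y)-x^*=\cos^2\varphi_1\,(y-x^*).
\end{equation*}
As $\cos^2\varphi_1\neq1$, we have $x^*\in\aff\{y,Q(y)\}$. So the Gearhart--Koshy iteration from $y$ returns $x^*$. On the other hand, $\|h\|\geq1$ gives $\Delta\leq(1+\delta)\|h\|$. The claim follows from \eqref{eq:hard}, because $(1-\delta)^2/(1+\delta)\geq0.99$.

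(b): By \eqref{eq:L}, we may assume $k\geq4L+4$. Then $r:=\lfloor(k-2L-1)/2\rfloor\geq k/4$. Use the parallel variant with $\theta:=f^{-1/2}$ and $\eta:=K^2f^{3/2}/r$. We amplify the effect of the delivered vector by alternating two reflections, as in Grover's algorithm \cite{G}.

Split $h=h'+h''$, where $h'$ collects the components along those $u_j$ with $\varphi_j\leq\pi/(4r)$. By \eqref{eq:energy}, we have $\|h''\|\leq2r\theta$. Put
\begin{equation*}
 w:=\sum_{\varphi_j\leq\pi/(4r)}\langle h,u_j\rangle\,\frac{\cos((2r+1)\varphi_j)}{\sin(2r\varphi_j)}\,u_j' .
\end{equation*}
Lemma~\ref{l:core} gives $\|w\|\leq\|h\|/(r\varphi_1)\leq\eta$.

In the $j$th plane occurring in this sum, use the orthonormal basis $(P_Zu_j/\cos\varphi_j,\,u_j')$. The component of $h'+w$ in this plane is
\begin{equation*}
 \frac{\langle h,u_j\rangle\cos\varphi_j}{\sin(2r\varphi_j)}\,\bigl(\sin(2r\varphi_j),\,\cos(2r\varphi_j)\bigr),
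\end{equation*}
and $R_1R_2$ acts as the rotation through $2\varphi_j$. After $r$ rotations the component is parallel to $u_j'$. Hence $P_2(R_1R_2)^r(h'+w)=0$. This remains true when $w$ is padded to norm $\eta$, since $R_1R_2$ fixes $Y^\perp\cap Z^\perp$.

Define $\zeta(G)$, for every $G$, by $\eta J\zeta(G)=w$, and take $G$ and $U$ from Proposition~\ref{prop:hide}. Consider the schedule which applies $P_2(R_1R_2)^rT_G$ to the error. It has $2L+2r+1\leq k$ steps, and we extend it to $k$ steps using $\lambda_j=0$. By Lemma~\ref{l:transport}(a),
\begin{equation*}
 \|y_k-x^*\|\leq4L\theta+2r\theta\leq\frac{2N}{\sqrt f}\leq\frac{\sqrt f}{1500K}.
\end{equation*}
By \eqref{eq:hard}, the expected error of the algorithm exceeds this by at least $\sqrt f/(2K)$. Since $\Delta\leq K\sqrt f+\eta\leq2\eta$, the excess is at least $r\Delta/(4K^3f)\geq ck\Delta/N$.

(c): Use the crossed variant with $\theta:=f^{-1/2}$ and $\eta:=8^LK^2f^{3/2}$. Proceed as in (a), but include the term $j=1$ in $w_G$. Before padding, $\|w_G\|\leq\|h\|/\sin\varphi_1\leq8^{-L}\eta$. Now $P_Y(s_G+w_G)=0$, so the $2L+2$ projections end at $x^*$ by \eqref{eq:crossed}. Since $\Delta\leq2\eta$, the bounds \eqref{eq:hard} and \eqref{eq:L} give
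\begin{equation*}
 \E\|\hat x-x^*\|\geq\frac{c\,8^{-L}}{f}\,\Delta\geq c\,N^{-1-C/\log n}\,\Delta. \qedhere
\end{equation*}
\end{proof}

Combining the upper and lower bounds determines the cost of competing with relaxed projections. Define
\begin{equation*}
 \varepsilon_n(N,k):=\inf_{\text{$N$-call algorithms}}\ \ \sup_{\text{instances with }\Delta>0}\ \frac{\E\|\hat x-x^*\|-\inf_{\text{schedules}}\|y_k-x^*\|}{\Delta},
\end{equation*}
where the instances have $n$ subspaces and arbitrary dimension.

\begin{corollary}
If $N\geq2k$, then $\varepsilon_2(N,k)\leq0$. If $n\geq3$, $N\geq2$ and $C\log N\leq k\leq N$, then
\begin{equation*}
 c\,\frac kN\leq\varepsilon_n(N,k)\leq4n^{3/2}\,\frac kN .
\end{equation*}
Algorithm~\ref{a:gk} attains the upper bound for all $k$ simultaneously.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:all}, Theorem~\ref{th:upper} and Theorem~\ref{th:lower}(b).
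\end{proof}

For fixed $n\geq3$, a lower restriction on $k$ of order $\log N$ is needed, since exhaustive search applies whenever $3(n-1)^k\leq N$.

Theorem~\ref{th:lower}(c) also explains why the exponent in Corollary~\ref{cor:rates} stops at one. Its instances satisfy the hypothesis of that corollary, for every $\alpha$, with $B=(C\log N)^\alpha\Delta$. Hence, for $n\geq3$, no algorithm has a bound of order $BN^{-\beta}$, uniformly over instances, with $\beta>1+C/\log n$. We have not determined the best such exponent for fixed $n$, the base of the exponential in Theorem~\ref{th:lower}(a), or the dependence of $\varepsilon_n(N,k)$ on $n$.

\begin{thebibliography}{99}
\bibitem{BDHP} H.~H. Bauschke, F. Deutsch, H. Hundal, S.-H. Park, Accelerating the convergence of the method of alternating projections, Trans. Amer. Math. Soc. 355 (2003) 3433--3461.
\bibitem{BK} P.~A. Borodin, E. Kopeck\'a, Alternating projections, remotest projections, and greedy approximation, arXiv:1911.06176.
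\bibitem{BNN} P. Bourgade, J. Najnudel, A. Nikeghbali, A unitary extension of virtual permutations, Int. Math. Res. Not. (2013) 101--134.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, in: Conference on Learning Theory, 2020.
\bibitem{CS} S. Chen, J. Steinberger, Tight security bounds for key-alternating ciphers, in: EUROCRYPT, 2014.
\bibitem{DF} P. Diaconis, D. Freedman, A dozen de Finetti-style results in search of a theory, Ann. Inst. H. Poincar\'e Probab. Statist. 23 (1987) 397--423.
\bibitem{GK} W.~B. Gearhart, M. Koshy, Acceleration schemes for the method of alternating projections, J. Comput. Appl. Math. 26 (1989) 235--249.
\bibitem{GRS} C. Greif, T. Rees, D.~B. Szyld, GMRES with multiple preconditioners, SeMA J. 74 (2017) 213--231.
\bibitem{G} L.~K. Grover, A fast quantum mechanical algorithm for database search, in: ACM Symposium on Theory of Computing, 1996.
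\bibitem{H} I. Halperin, The product of projection operators, Acta Sci. Math. (Szeged) 23 (1962) 96--99.
\bibitem{HR} M. Hegland, J. Rieger, Generalized Gearhart--Koshy acceleration is a Krylov subspace method, arXiv:2311.18305.
\bibitem{M} E.~S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.
\bibitem{N} A.~S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153--175.
\bibitem{R20} J. Rieger, A learning-enhanced projection method for solving convex feasibility problems, arXiv:1905.00196.
\bibitem{R23} J. Rieger, Generalized Gearhart--Koshy acceleration for the Kaczmarz method, Math. Comp. 92 (2023) 1251--1272.
\bibitem{T} M.~K. Tam, Gearhart--Koshy acceleration for affine subspaces, Oper. Res. Lett. 49 (2021) 157--163.
\bibitem{WSHX} Y. Wang, Y. Sun, D. Han, J. Xie, Linear convergence of Gearhart--Koshy accelerated Kaczmarz methods for tensor linear systems, arXiv:2604.05816.
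\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems, 2016.
\end{thebibliography}
\end{document}
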